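# The Computational Price of a Shared Core in Tensor Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Low Separation Rank (LSR) model writes the coefficient tensor of a Generalized Linear Model (GLM) as a sum of $S$ Tucker tensors with a common core. For tensors of order $K\ge3$, side $m$ and core side $r$, tying the cores lowers the number of core parameters from $Sr^K$ to $r^K$. We study how much of this saving can be realized efficiently. For Gaussian covariates, well-conditioned factors and an arbitrary core, we give an estimator that needs no initialization, runs in time $m^{O(K\ell)}$, and uses on the order of
$$r^K+Srm^{K/2}+Sr^K\ell^{-(K-2)/4}$$
samples. We prove that polynomial estimators of degree $D$ need $Sr^KD^{-(K-2)/4}$ samples when $SD$ is at most a small power of $r$. The other two terms are also necessary, the second up to a power of $D$. Thus polynomial time can turn the shared core into any constant-factor saving, while no low-degree estimator can save a power of the dimension. For large $S$, we exhibit LSR classes with $\tilde m=m^K$ entries and only $O(\tilde m^{(K+1)/(2K-1)})$ parameters on which low-degree estimators need essentially as many samples as vectorized regression.

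## 1 Introduction

When the covariates of a regression problem are images or other multiway arrays, the coefficient array usually has far more entries than there are observations. Tensor decompositions address this by describing the coefficients with few parameters. A decomposition is then judged by its parameter count, on the understanding that the count predicts how many samples an algorithm will need.

Taki, Sarwate and Bajwa (2023) brought the LSR decomposition to GLMs. Like the Block Tensor Decomposition (BTD) of De Lathauwer (2008), it is a sum of $S$ Tucker tensors. Its distinguishing feature is that all summands use the same core. The model therefore has $r^K+KSmr$ parameters, against $Sr^K+KSmr$ for BTD. Taki et al. state a minimax lower bound proportional to the smaller count, and suggest on numerical evidence that practical algorithms can meet it. They leave open both algorithmic guarantees and the design of estimators that exploit the common core.

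To benefit from the tie, an estimator must pool $S$ noisy copies of the core. Each copy lies in an unknown subspace and is rotated by an unknown orthogonal matrix in every mode. With fewer than $Sr^K$ samples, each copy is also weaker than the noise that covers it. We show that pooling is possible in this range, and that its cost grows at a definite rate with the saving.

### 1.1 Contributions

First, we give an estimator that converts running time $m^{O(K\ell)}$ into a factor $\ell^{(K-2)/4}$ saving on the core term (Theorem 1). Nothing is assumed about the core, and the decomposition need not be identifiable. For fixed $S$, we also remove the conditioning assumption on the factors (Theorem 2). When $m^{K/2}=o(r^{K-1})$, a polynomial-time estimator then needs $O(r^K)$ samples, with a constant that does not depend on $S$.

Secondly, we prove lower bounds on the mean squared error of polynomial estimators in the regression model itself (Theorem 3). They have the same exponent $(K-2)/4$. Reaching the parameter count takes relaxation level $O(S^{4/(K-2)})$ and requires degree $\Omega(S^{4/(K-2)})$ (Corollary 1).

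Thirdly, we show that for large $S$ the advantage of LSR over vectorization essentially disappears for low-degree estimators. This happens even though the parameter count approaches the square root of the ambient dimension as $K$ grows (Corollary 2).

The lower bounds are unconditional statements about polynomials. Reading them as limits on all algorithms relies on the usual heuristic that degree $D$ corresponds, up to logarithms, to time $m^{O(D)}$ (Kunisky, Wein and Bandeira, 2019). We do not prove that correspondence, and our estimator uses semidefinite programs (SDPs) rather than polynomials.

### 1.2 Relation To Prior Work

Algorithms for LSR-structured GLMs have been studied empirically (Taki et al., 2023; Liang and Li, 2026). Efficient estimators with guarantees exist for Tucker regression (Zhang et al., 2020; Han, Willett and Zhang, 2022). Applied to an LSR tensor, they must estimate a core with $(Sr)^K$ entries. Luo and Zhang (2022) give low-degree evidence that $m^{K/2}$ samples are needed already at rank one. That barrier concerns finding subspaces, and it accounts for our term $Srm^{K/2}$. The barrier studied here persists when all subspaces are known.

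The exponent $(K-2)/4$ is familiar from tensor PCA (Bhattiprolu, Guruswami and Lee, 2017; Raghavendra, Rao and Schramm, 2017; Wein, El Alaoui and Moore, 2019). Kothari and Xu (2025) removed the logarithmic loss there. We borrow from this literature the device of squaring a form and replicating its variables. Our noise is a product of two Gaussian tensors with a learned covariance, so we need a different norm bound. We prove it with creation and annihilation operators, a method developed for matrix concentration by Bandeira et al. (2026). Chizewer et al. (2026) give average-case algorithms for the related problem of orthogonal tensor isomorphism.

Sum-of-squares relaxations were used for improper tensor estimation by Barak and Moitra (2016). Our second-moment constraints follow Naor, Regev and Vidick (2013). Our lower bounds start from the cumulant method of Schramm and Wein (2022) and use Weingarten calculus (Collins and Śniady, 2006). Related expansions appear in Collins, Gurau and Lionni (2023) and Kunisky, Moore and Wein (2024).

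### 1.3 Organization

Section 2 fixes notation and Section 3 states the problem. Section 4 presents the estimator and its guarantees. Section 5 gives the lower bounds, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries

Throughout, $K\ge3$ is fixed, $m\geq2$, $\tilde m=m^K$ and $\tilde r=r^K$. We identify tensors with vectors in $(\mathbb R^m)^{\otimes K}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a matrix. A contraction is a matrix of norm at most one. The mode-$k$ matricization of $Z$ is $Z_{(k)}$.

For an operator on a tensor product, $\operatorname{tr}_I$ is the partial trace over the modes in $I$. The partial transpose $\top_J$ exchanges the row and column indices of the modes in $J$.

**Definition 1 (LSR tensor; Taki et al., 2023).** A tensor $B$ is LSR with core $g\in\mathbb R^{\tilde r}$ if
$$B=\sum_{s=1}^SW_sg,\qquad W_s=U_{1s}\otimes\cdots\otimes U_{Ks},$$
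where every $U_{ks}\in\mathbb R^{m\times r}$ has orthonormal columns. We write $W=\sum_sW_s$.

**Definition 2 (Conditioning).** The factors are $\kappa$-conditioned if each $V_k=[U_{k1},\dots,U_{kS}]$ has rank $Sr$ and singular values in $[1/\kappa,\kappa]$.

Independent uniformly random factors are $O(1)$-conditioned with high probability when $m\ge4Sr$.

**Definition 3 (Local covariance).** A matrix $\Sigma\succeq0$ on $(\mathbb R^m)^{\otimes K}$ is $r$-local if
$$\|(\operatorname{tr}_I\Sigma)^{\top_J}\|\le r^{|I|}\quad\text{for all disjoint }I,J\subseteq[K]\text{ with }I\ne[K].$$

These are semidefinite constraints. They say that noise with covariance $\Sigma$ behaves as if every mode had dimension $r$.

## 3 Problem Statement

We observe $n$ independent pairs $(X_i,y_i)$. Given $X$, the response has density $\exp(\eta y-a(\eta))$ with respect to a fixed measure, where $\eta=\langle B,X\rangle$. The tensor $B$ is LSR with $\|B\|\le d$. The numbers $r,S,d$, and $\kappa$ where it is used, are known.

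**Assumption 1.** The entries of $X$ are independent standard Gaussians.

**Assumption 2.** There is a constant $M$ such that, for $\xi\sim N(0,1)$, $0\le t\le d$ and $\eta=t\xi$,
$$\mathbb E[(1+\xi^2)y^2]\le M,\qquad \mathbb E[a''(\eta)]\ge1/M,\qquad\mathbb E[\xi^2a''(\eta)]\ge1/M.$$

Linear, logistic and Poisson regression satisfy Assumption 2. The constants $c,C$, and those implied by $\lesssim$, depend only on $K,\kappa,d,M$.

### 3.1 Parameter Estimation

We use the classical linearization of a GLM with Gaussian design (Brillinger, 1982). By Stein's identity, $\Theta:=\mathbb E[yX]=\mu B$ with $\mu=\mathbb Ea''(\eta)\le M$. Hence $\Theta$ is LSR with the same factors as $B$.

Moreover, $\Theta=\nabla\mathcal A(B)$, where $\mathcal A(B')=\mathbb Ea(\langle B',X\rangle)$ is $1/M$-strongly convex on the ball of radius $d$. For any estimate $\widehat\Theta$, the tensor
$$\widehat B=\arg\min_{\|B'\|\le d}\ \mathcal A(B')-\langle\widehat\Theta,B'\rangle\tag{1}$$
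therefore satisfies $\|\widehat B-B\|\le\min\{2d,M\|\widehat\Theta-\Theta\|\}$. Since $\mathcal A$ is radial, (1) is a one-dimensional problem. It remains to estimate $\Theta$.

Split the data into five batches of size $\lfloor n/5\rfloor$, and let $Y_j$ be the average of $y_iX_i$ over batch $j$.

**Lemma 1.** We can write $Y_j=\Theta_j+\sigma_jZ_j$, where $Z_j$ is standard Gaussian and independent of $\sigma_j$, and $\mathbb E\|\Theta_j-\Theta\|^2+\mathbb E\sigma_j^2\lesssim1/n$. The triples $(\Theta_j,\sigma_j,Z_j)$ are independent across batches.

### 3.2 Low-Degree Risk

For lower bounds we take linear regression, $y=\langle B,X\rangle+N(0,1)$, and a prior with $\mathbb E\|B\|^2=1$. Define
$$\varepsilon^*_{\le D}=\inf_f\mathbb E\|f-B\|^2,$$
where each entry of $f$ is a polynomial of degree at most $D$ in $(X_i,y_i)_{i\le n}$. The zero estimator has risk one.

## 4 Estimation Problem and Algorithm

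The tensor $\Theta$ lies in the range of $W$, which has dimension at most $\tilde r$. We learn a linear smoother that has trace at most $\tilde r$ and nearly fixes $\Theta$. We never recover the factors, which is why the core can be arbitrary.

### 4.1 Convex Sets of Kronecker-Structured Matrices

Put $p=Sr$. For a random $m\times m$ matrix $A$, consider the conditions
$$\mathbb EAA^\top\preceq I,\qquad\mathbb EA^\top A\preceq I,\qquad\mathbb E\|A\|_F^2\le p.\tag{2}$$

For $2\le k\le K$, let $\mathcal N_k$ consist of the operators $\mathbb E[A\otimes A']$ acting on modes $1$ and $k$, where $A,A'$ are jointly distributed and each satisfies (2). Only second moments are involved, so $\mathcal N_k$ has a polynomial-size semidefinite description.

Let $\mathcal K$ consist of the operators $\mathbb E[A_1\otimes\cdots\otimes A_K]$, where $A_1,A_2$ satisfy (2), and $\|A_k\|\le1$ and $\|A_k\|_F^2\le r$ almost surely for $k\ge3$.

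These sets are convex and closed under negation and transposition. They are closed under products, as one sees by multiplying independent representations. By Cauchy–Schwarz, their members are contractions.

To relax $\mathcal K$, treat the entries of the $A_k$ as indeterminates. For $k\ge3$, add slack variables $\bar A_k\in\mathbb R^{m\times m}$ and $t_k\in\mathbb R$, with relations
$$A_kA_k^\top+\bar A_k\bar A_k^\top=I,\qquad\|A_k\|_F^2+t_k^2=r.\tag{3}$$
Consider the polynomials of degree at most $2$ in $(A_1,A_2)$ and at most $2K\ell$ in the other variables. Call a linear functional $\widetilde{\mathbb E}$ on this space *admissible* if $\widetilde{\mathbb E}1=1$, it is nonnegative on squares, it vanishes on multiples of the relations (3), and it satisfies (2) for $A_1$ and $A_2$.

Let $\mathcal K_\ell$ be the set of contractions of the form $\widetilde{\mathbb E}[A_1\otimes\cdots\otimes A_K]$ with $\widetilde{\mathbb E}$ admissible. It contains $\mathcal K$ and is described by a bounded SDP of size $\tilde m^{O(\ell)}$. As is customary, we count such a program as solvable in time polynomial in its size and ignore rounding.

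### 4.2 Estimating the Span of the Summands

Let $C_0=3K\kappa^{8K}$. The first program, over symmetric matrices $\Psi_2,\dots,\Psi_K,H,\Sigma$, is
$$\begin{aligned}\text{maximize }\ &\textstyle\sum_{k}\langle Y_1,\Psi_kY_2\rangle\\ \text{subject to }\ &\Psi_k\in C_0\mathcal N_k,\quad I-H\preceq C_0\textstyle\sum_k(I-\Psi_k),\\ &0\preceq H\preceq I,\quad\operatorname{tr}H\le S\tilde r,\quad H\preceq C_0\Sigma,\quad\Sigma\text{ is }r\text{-local}.\end{aligned}\tag{4}$$
Its objective involves two modes at a time. The output $H$ is a filter that keeps the signal and makes the noise $r$-local.

### 4.3 Pooling the Core Tensor

Given $H$, the second program, over symmetric matrices $\Psi,Q$, is
$$\begin{aligned}\text{maximize }\ &\langle HY_3,\Psi HY_4\rangle\\ \text{subject to }\ &\Psi\in C_0\mathcal K_\ell,\quad\Psi\preceq Q,\quad0\preceq Q\preceq I,\quad\operatorname{tr}Q\le\tilde r.\end{aligned}\tag{5}$$

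### 4.4 Final Algorithm and Guarantees

**Algorithm 1.**

1. Solve (4) to obtain $H$.
2. If $\ell\log m\le r$, solve (5) to obtain $Q$. Otherwise set $Q=H$.
3. Set $\widehat\Theta=QY_5$ and return $\widehat B$ from (1).

**Theorem 1.** Let $B$ have $\kappa$-conditioned factors and any core. For every integer $1\le\ell\le r^{1/K}$, Algorithm 1 runs in time $O(n\tilde m)+\tilde m^{O(\ell)}$ and satisfies
$$\mathbb E\|\widehat B-B\|^2\lesssim\frac{\tilde r}{n}+\sqrt{\frac{Srm^{K/2}+S\tilde r\,\ell^{-(K-2)/4}}{n}}.$$

The next result allows the summands to overlap in any way.

**Theorem 2.** For every $S$ and $\nu,\epsilon>0$, there are constants $\ell,m_0$ and an estimator running in time $O(n\tilde m)+\tilde m^{O(\ell)}$ with the following property. For all $m\ge m_0$, all $r$, and every LSR tensor with $\|B\|\le d$ and $\|g\|\le\nu$,
$$\mathbb E\|\widehat B-B\|^2\le C\left(\frac{\tilde r}n+\sqrt{\frac{Srm^{K/2}}n}\right)+\epsilon.$$
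The constant $C$ depends only on $K,d,M$.

Two lemmas control the objectives. Let $Z$ be a centered Gaussian tensor and $Z'$ an independent copy. We say that a compact set $\mathcal S$ of matrices has *noise level* $\omega$ for $Z$ if
$$\mathbb E\sup_{\Phi\in\mathcal S}|\langle Z,\Phi Z'\rangle|\le\omega\quad\text{and}\quad\mathbb E\sup_{\Phi,\Phi'\in\mathcal S}|\langle\Phi Z,\Phi'Z'\rangle|\le\omega.$$

**Lemma 2.** (i) For standard $Z$, the set $\mathcal N_k$ has noise level $Cpm^{K/2}$.

(ii) Suppose that $\operatorname{Cov}Z\preceq\Sigma$ for an $r$-local $\Sigma$, that $\ell^K\le r$, and that $\ell\log m\le r$. Then $\mathcal K_\ell$ has noise level $Cpr^{K-1}\ell^{-(K-2)/4}$.

The lemma holds for any value of $p$ in (2).

**Lemma 3.** Let $H$ be a fixed contraction and $Z$ a standard Gaussian tensor. Let $\mathcal S$ be a compact set of symmetric contractions with noise level $\omega\ge1$ for $HZ$. Then, for $i\ne j$,
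$$\mathbb E\sup_{\Phi\in\mathcal S}\big|\langle HY_i,\Phi HY_j\rangle-\langle H\Theta,\Phi H\Theta\rangle\big|\lesssim\sqrt{\omega/n}+\omega/n.$$

**Proof of Theorem 1.** Put $\omega_1=Srm^{K/2}$ and $\omega_2=S\tilde r\ell^{-(K-2)/4}$. We may assume $n\ge\omega_1+\omega_2+5$, since $\|\widehat B-B\|\le2d$. Let $\check U_{ks}$ be the $m\times r$ blocks of $V_k(V_k^\top V_k)^{-1}$. Then
$$\check U_{ks}^\top U_{kt}=\delta_{st}I,\qquad\sum_sU_{ks}U_{ks}^\top\preceq\kappa^2I,\qquad\sum_s\check U_{ks}\check U_{ks}^\top\preceq\kappa^2I.\tag{6}$$

*A feasible point for (4).* Let $E_{ks}=U_{ks}\check U_{ks}^\top$, and let $F_k=\sum_sE_{1s}\otimes E_{ks}$ act on modes $1$ and $k$. For uniformly random $s$, the matrix $\sqrt S\kappa^{-2}E_{ks}$ satisfies (2) by (6). Hence $F_k\in\kappa^4\mathcal N_k$, and
$$\Psi_k^*:=I-(I-F_k)^\top(I-F_k)=F_k+F_k^\top-F_k^\top F_k\in C_0\mathcal N_k.$$

Let $H^*$ be the orthogonal projection onto $\mathcal V=\sum_s\operatorname{range}W_s$. Its trace is at most $S\tilde r$. The product $F_2\cdots F_K=\sum_s\bigotimes_kE_{ks}$ maps into $\mathcal V$. Telescoping gives, for every $x$,
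$$\|(I-H^*)x\|^2\le\|(I-F_2\cdots F_K)x\|^2\le C_0\sum_k\|(I-F_k)x\|^2.$$
This is the constraint linking $H^*$ to the $\Psi_k^*$.

Put $\Sigma^*=\kappa^{-2}\sum_sW_sW_s^\top$. For $I\ne[K]$,
$$\operatorname{tr}_I\Sigma^*=\kappa^{-2}r^{|I|}\sum_s\bigotimes_{k\notin I}U_{ks}U_{ks}^\top.$$
This matrix is unchanged by partial transposes and has norm at most $r^{|I|}$ by (6). So $\Sigma^*$ is $r$-local. Finally, $[W_1,\dots,W_S]$ is a column submatrix of $\bigotimes_kV_k$, so $H^*\preceq\kappa^{2K+2}\Sigma^*$.

*The error of (4).* Since $F_k\Theta=\Theta$, we have $\langle\Theta,\Psi_k^*\Theta\rangle=\|\Theta\|^2$. The optimizer therefore satisfies
$$\|(I-H)\Theta\|^2\le\langle\Theta,(I-H)\Theta\rangle\le C_0\sum_k\langle\Theta,(\Psi_k^*-\Psi_k)\Theta\rangle.$$
By optimality, the last sum is at most twice the largest deviation of the objective from its noiseless value. Lemmas 2(i) and 3 give
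$$\mathbb E\|(I-H)\Theta\|^2\lesssim\sqrt{\omega_1/n}.\tag{7}$$
By Lemma 1, it follows that
$$\mathbb E\|HY_5-\Theta\|^2\lesssim S\tilde r/n+\sqrt{\omega_1/n}.\tag{8}$$
If $\ell\log m>r$, then $\log m>r^{2/3}$ and hence $S\tilde r\lesssim\omega_1$. In that case (8) completes the proof.

*A feasible point for (5).* Define
$$\Phi^*=\frac1S\sum_{s,t}\bigotimes_kU_{ks}\check U_{kt}^\top.$$
Its range lies in that of $W$. Because the cores are equal, $\Phi^*\Theta=\Theta$.

Take $(s,t)$ uniformly at random. Set $A_k=\sqrt S\kappa^{-2}U_{ks}\check U_{kt}^\top$ for $k\le2$, and $A_k=\kappa^{-1}U_{ks}\check U_{kt}^\top$ for $k\ge3$. By (6), this shows $\Phi^*\in\kappa^{K+2}\mathcal K$. Consequently
$$\Psi^*:=I-(I-\Phi^*)^\top(I-\Phi^*)\in C_0\mathcal K.$$
Let $Q^*$ be the orthogonal projection onto the range of $W$. Then $\operatorname{tr}Q^*\le\tilde r$. Also $\|(I-Q^*)x\|\le\|(I-\Phi^*)x\|$ for all $x$, which says that $\Psi^*\preceq Q^*$.

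*The error of (5).* Condition on $H$ and write $\theta=H\Theta$. Let $\delta$ be the largest deviation of the objective from $\langle\theta,\Psi\theta\rangle$ over the feasible set. The covariance of $HZ$ is $H^2\preceq C_0\Sigma$, so Lemmas 2(ii) and 3 give $\mathbb E\delta\lesssim\sqrt{\omega_2/n}$. At the optimizer,
$$\|(I-Q)\theta\|^2\le\langle\theta,(I-\Psi)\theta\rangle\le\langle\theta,(I-\Psi^*)\theta\rangle+2\delta.\tag{9}$$
The first term on the right equals $\|(I-\Phi^*)(\theta-\Theta)\|^2\lesssim\|\theta-\Theta\|^2$. By Lemma 1 and $\operatorname{tr}Q^2\le\tilde r$,
$$\mathbb E\|QY_5-\Theta\|^2\lesssim\tilde r/n+\mathbb E\|(I-Q)\theta\|^2+\mathbb E\|\theta-\Theta\|^2.\tag{10}$$
Combining (7), (9), (10) and (1) proves the theorem. ∎

**Proof of Theorem 2.** We may assume $n\ge\tilde r+Srm^{K/2}+5$. Now put $p=\min(m,Sr)$. Let $P_k$ maximize $\langle Y_1,PY_2\rangle$ over orthogonal projections $P$ of rank $p$ acting on mode $k$. This is an eigenvector computation.

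Some such projection fixes $\Theta$. For a fixed tensor $b$ and independent standard $Z,Z'$,
$$\mathbb E\sup_P|\langle b,PZ\rangle|\le\sqrt p\,\mathbb E\|b_{(k)}Z_{(k)}^\top\|_F\le\sqrt{pm}\,\|b\|,$$
$$\mathbb E\sup_P|\langle Z,PZ'\rangle|\le p\,\mathbb E\|Z_{(k)}Z_{(k)}'^\top\|\lesssim pm^{K/2}.$$
Expanding $Y_1,Y_2$ by Lemma 1 and using optimality shows that $H=\bigotimes_kP_k$ satisfies (7). This $H$ is a $p$-local projection.

Solve (5) with $2^j$ in place of $C_0$, and with $p$ in place of $r$ in the definitions of $\mathcal K$ and $\mathcal K_\ell$. Keep the trace bound $\tilde r$. The matrix $T=WW^\top/S^2$ satisfies $0\preceq T\preceq I$. It lies in $\mathcal K$, by the choice $A_k=U_{ks}U_{kt}^\top$ with $(s,t)$ uniform. Hence $\Psi^*=Q^*=I-(I-T)^j$ is feasible. Moreover,
$$\langle\Theta,(I-T)^j\Theta\rangle\le(\mu S\nu)^2\max_{0\le x\le1}x(1-x)^j\le(MS\nu)^2/j.$$

Suppose that $\ell^K\le p$ and $\ell\log m\le p$. Lemma 2(ii) gives a noise level $\omega$ with $\omega/n\lesssim S^K\ell^{-(K-2)/4}$. The expectation of (9) is then at most a constant times
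$$\mathbb E\|\theta-\Theta\|^2+S^2\nu^2/j+2^j\big(\sqrt{\omega/n}+\omega/n\big).$$
Choose $j$, and then $\ell$, so that the last two terms are a sufficiently small multiple of $\epsilon$. Then apply (10) and (1).

In the remaining case, $p\le\ell^K+\ell\log m$, so $p^K\le pm^{K/2}$ for $m\ge m_0$. The choice $Q=H$ then gives the bound. ∎

## 5 Computational Lower Bounds for Tensor-Structured GLMs

We use two priors.

**The core prior.** Let $S\le\lfloor m/r\rfloor^K$. Divide each mode into disjoint intervals of length $r$, and fix $S$ distinct cells of the resulting grid. Draw $g\sim N(0,I_{\tilde r})$ and independent Haar matrices $O_{ks}\in O(r)$. Place $x_s/\sqrt{S\tilde r}$ in cell $s$, where
$$x_s=(O_{1s}\otimes\cdots\otimes O_{Ks})g.\tag{11}$$
The result is an LSR tensor with $\|B\|^2=\|g\|^2/\tilde r$, which is at most $2$ with probability at least $1-e^{-c\tilde r}$. When $Sr\le m$ we use diagonal cells, so that $\kappa=1$.

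**The subspace prior.** Let $2Sr\le m$. Take the $V_k$ independent and uniform among matrices with orthonormal columns. Take the core diagonal with entries $(Sr)^{-1/2}$. Here $\|B\|=\kappa=1$.

**Theorem 3.** There are constants $c>0$ and $r_0$, depending only on $K$, such that $\varepsilon^*_{\le D}\ge0.9$ in each of the following cases, for $r\ge r_0$ and $D\ge1$.

(a) Under the core prior, when $SD\le r^c$ and $n+D\le cS\tilde rD^{-(K-2)/4}$.

(b) Under the core prior with any admissible $S$, when $D\le r^c$ and $n+\tilde r\le cS\tilde rD^{-(K-2)/2}$.

(c) Under the subspace prior, when $D\le m^c$ and $n+D\le cSrm^{K/2}D^{-(K-2)/2}$.

Theorem 1 and part (a) immediately give the cost of reaching the parameter count.

**Corollary 1.** Suppose that $Sr\le m$, that $Sm^{K/2}\le r^{K-1}$, and that $S$ is at most a sufficiently small power of $r$. For $\kappa$-conditioned factors, level $\ell=\lceil S^{4/(K-2)}\rceil$ achieves any fixed accuracy from $O(\tilde r)$ samples. Under the core prior, a polynomial estimator with risk below $0.9$ from $O(\tilde r)$ samples has degree $\Omega(S^{4/(K-2)})$.

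**Corollary 2.** Let $q=\lfloor r^{(K-2)/(K+1)}\rfloor$, $m=qr$ and $S=q^K$. The LSR model then has $O(\tilde m^{(K+1)/(2K-1)})$ parameters. Under the core prior, exhaustive search achieves any fixed accuracy from $O(\tilde m^{(K+1)/(2K-1)}\log\tilde m)$ samples as $r\to\infty$. Estimators of degree $D=r^{o(1)}$ need $\tilde m^{1-o(1)}$ samples to achieve risk below $0.9$.

*Proof.* We have $Smr\le\tilde r$ and $\tilde m=S\tilde r\asymp\tilde r^{(2K-1)/(K+1)}$. The LSR tensors with core norm at most $2$ have an $\epsilon$-net of log-cardinality $O(\tilde r\log(S/\epsilon))$. It is obtained by discretizing the core in Euclidean norm and the factors in operator norm. By Lemma 1 and the Gaussian maximal inequality, the net point nearest to $Y_1$ has mean squared error $O(\epsilon^2+\tilde r\log(S/\epsilon)/n)$ when $\|B\|\le2$. Larger norms are exponentially rare and contribute $o(1)$. The last claim is part (b). ∎

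### 5.1 Tightness of Theorem 3

Every estimator needs $\Omega(\tilde r)$ samples. Indeed, suppose the factors are revealed under the core prior. The data then depend on only $n$ linear functionals of $g$, so the Bayes risk is at least $1-n/\tilde r$. Table 1 compares all three terms.

| Source of difficulty | Sufficient at level $\ell$ | Necessary at degree $D$ |
|---|---|---|
| Estimating one core | $\tilde r$ | $\tilde r$, for every estimator |
| Finding the subspaces | $Srm^{K/2}$ | $Srm^{K/2}D^{-(K-2)/2}$ |
| Pooling, $SD\le r^c$ | $S\tilde r\ell^{-(K-2)/4}$ | $S\tilde rD^{-(K-2)/4}$ |
| Pooling, any $S$ | $S\tilde r\ell^{-(K-2)/4}$ | $S\tilde rD^{-(K-2)/2}$ |

*Table 1: Order-wise terms in the sample complexity, for well-conditioned factors and $2Sr\le m$.*

For $D=r^{o(1)}$, the lower bounds sum to $S(\tilde r+rm^{K/2})\,r^{-o(1)}$. The proof of (8) never uses equality of the cores, so $O(S(\tilde r+rm^{K/2}))$ samples already suffice for the BTD model with such factors. At the level of exponents, low-degree estimators for LSR thus need as many samples as polynomial time needs for BTD.

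### 5.2 Roadmap for Proof of Theorem 3

Lemma 4 bounds the correlation between a polynomial of the data and the target in terms of joint cumulants. Lemma 5 bounds the cumulants of the priors, and Lemma 6 transfers these bounds to regression.

The main step is Lemma 5. A cumulant of (11) is a sum over connected diagrams. The leading diagrams consist of two isomorphic graphs, each belonging to a single summand. Involving more summands costs a power of $r$. The number of summands therefore enters as $S^2$ at every order, and having many copies does not change the exponent.

### 5.3 Proof of Theorem 3

For a vector-valued polynomial $\Xi(w)=\sum_\alpha b_\alpha w^\alpha$, put $\|\Xi\|_{\mathcal F}^2=\sum_\alpha\alpha!\|b_\alpha\|^2$. This equals $\mathbb E\|\Xi(w)\|^2$ for a standard complex Gaussian $w$. The first lemma is a variant of the bound of Schramm and Wein (2022).

**Lemma 4.** Let $(x,z)$ have finite moments of all orders. Suppose that, conditionally on some latent variable, $z$ is Gaussian with covariance at least $\rho I$, where $\mathbb E\rho^{-j}\le4^j$ for $j\le D$. Let $\Xi_j$ be the degree-$j$ part of the formal series
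$$\Xi(w)=\mathbb E[xe^{\langle w,z\rangle}]\big/\mathbb E[e^{\langle w,z\rangle}],$$
and put $\gamma=\sum_{j\le D}4^j\|\Xi_j\|_{\mathcal F}^2$. Then every polynomial map $f$ of degree at most $D$ satisfies
$$(\mathbb E\langle f(z),x\rangle)^2\le\gamma\,\mathbb E\|f(z)\|^2.$$
In particular, $\mathbb E\|f(z)-x\|^2\ge\mathbb E\|x\|^2-\gamma$.

For a symmetric random vector $x$, let $\Lambda_{2v}$ be its cumulant tensor of order $2v$, and put $h_v=\|\Lambda_{2v}\|^2/(2v-1)!$.

**Lemma 5.** (i) For $x=(x_1,\dots,x_S)$ as in (11), we have $\Lambda_2=I$. If $v\ge2$ and $Sv\le r^c$, then
$$h_v\le S^2C^vv^{v(K-2)/2}.$$
When $S=2$ and $v\ge2$, each nonzero entry of $\Lambda_{2v}$ has exactly $v$ indices in each of $x_1$ and $x_2$.

(ii) Let $x$ be a tensor product of $K$ independent uniform unit vectors in $\mathbb R^{m'}$. If $4v^2\le m'$, then $h_v\le(Cv^{K-2}/m'^K)^v$.

**Lemma 6.** Let $z$ be the data of the linear model with $B=\beta x$, and put $\lambda=16\beta^2(n+D)$. Suppose that either $\|B\|$ is a constant at most one, or $B$ follows the core prior with $\beta^2=1/(S\tilde r)$, $2D\le\tilde r$ and $32nD^4\le\tilde r^2$. Then Lemma 4 applies, and
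$$\gamma\le2\sum_{v=1}^D\lambda^{2v-1}h_v.$$

**Proof of Theorem 3.** (a) The conditions of Lemma 6 hold, and $\lambda\le16cD^{-(K-2)/4}$. Using Lemma 5(i) and $v^v\le4^vD^{v-2}$ for $2\le v\le D$, we get
$$\gamma\le2\lambda S\tilde r+CS^2\lambda^3\sum_{v\ge2}\big(C\lambda^2D^{(K-2)/2}\big)^{v-2}\lesssim\lambda S\tilde r.$$
By Lemma 4, the risk is at least $\beta^2(S\tilde r-\gamma)\ge1-C\lambda\ge0.9$.

(b) Fix a cell $s$. Condition on all covariates and on the rotations of the other cells. Let $A$ be the $n\times\tilde r$ design matrix of cell $s$, divided by $\sqrt{S\tilde r}$. With probability at least $0.99$,
$$\|A\|^2\le\lambda:=C(n+\tilde r)/(S\tilde r)\le1.$$
Work on this event. The response vector is a linear function of $z=(Ax_s+\xi,g)$, where $\xi$ is the regression noise. So the estimator is a polynomial of degree at most $D$ in $z$. Given the rotations of cell $s$, the vector $z$ is Gaussian with covariance at least $I/4$, and Lemma 4 applies with target $x_s$.

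The pair $(x_s,g)$ has the law of $(x_1,x_2)$. Hence $\Xi(w,w')$ is the gradient, in the first block, of the cumulant generating function of $(x_1,x_2)$ at $(A^\top w,w')$. Lemma 5(i) with $S=2$ gives
$$\|\Xi_1\|_{\mathcal F}^2\le\lambda\tilde r,\qquad\|\Xi_{2v-1}\|_{\mathcal F}^2\le\lambda^{v-1}h_v\quad(v\ge2).$$
Therefore
$$\gamma\le4\lambda\tilde r+C\lambda\sum_{v\ge2}\big(C\lambda D^{(K-2)/2}\big)^{v-2}\lesssim\lambda\tilde r.$$
Each cell contributes at least $0.99(1-C\lambda)/S$ to the risk. Summing over the cells proves (b).

(c) Write $B=p^{-1/2}\sum_{j\le p}u_j$, where $p=Sr$ and $u_j$ is the tensor product of the $j$th columns of the $V_k$. Condition on all other columns. Then $u_j$ is as in Lemma 5(ii), with $m'=m-p+1\ge m/2$. The data are a linear function of the data of a regression with coefficient $p^{-1/2}u_j$. Lemma 6, with $\lambda=16(n+D)/p$, gives
$$\gamma\lesssim\frac{\lambda}{\tilde m}\sum_{v\ge1}\big(C\lambda^2D^{K-2}/\tilde m\big)^{v-1}\lesssim\frac\lambda{\tilde m}.$$
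Remove the conditioning and sum over $j$. This yields $(\mathbb E\langle f,B\rangle)^2\le C(p\lambda/\tilde m)\,\mathbb E\|f\|^2$. The risk is thus at least $1-C(n+D)/\tilde m\ge0.9$. ∎

## 6 Conclusion

Tying the cores of a block decomposition saves samples, and the size of the saving depends on the computation spent. Level $\ell$ saves a factor $\ell^{(K-2)/4}$ on the core term, and polynomials of degree $D$ cannot improve on that exponent. When the core dominates, the LSR parameter count is attainable in polynomial time for every fixed separation rank. For polynomially large separation rank, low-degree estimators cannot attain it.

Several questions remain. We have treated isotropic Gaussian covariates and equal mode sizes. The sharp exponent in the lower bound is proved only for $SD\le r^c$. Finally, the computational terms in Theorem 1 appear under a square root, so the theorem gives the sample complexity but not the best error as $n\to\infty$.

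## A Supporting Results

### A.1 Proofs for the Estimator

**Proof of Lemma 1.** Let $n'$ be the batch size and $u$ a unit vector parallel to $B$. Condition on the pairs $(y_i,\langle X_i,u\rangle)$. The component of $Y_j$ orthogonal to $u$ can then be written as $\sigma_j(Z_j-\langle Z_j,u\rangle u)$, where $\sigma_j^2=\sum_iy_i^2/n'^2$ and $Z_j$ is standard Gaussian. Put $\Theta_j=(\langle Y_j,u\rangle-\sigma_j\langle Z_j,u\rangle)u$. The moment bounds follow from Assumption 2. ∎

**Proof of Lemma 3.** Write $\bar Z=HZ$ and fix a tensor $b$. Choose $\Phi_{\bar Z}\in\mathcal S\cup(-\mathcal S)$ measurably to maximize $\langle b,\Phi\bar Z\rangle$. Put $w=\mathbb E[\Phi_{\bar Z}\bar Z]$. With $\bar Z'$ an independent copy,
$$\|w\|^2=\mathbb E\langle\Phi_{\bar Z}\bar Z,\Phi_{\bar Z'}\bar Z'\rangle\le\omega.$$
Hence $\mathbb E\sup_\Phi|\langle b,\Phi\bar Z\rangle|=\langle b,w\rangle\le\|b\|\sqrt\omega$.

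Now expand $Y_i$ and $Y_j$ by Lemma 1. Replacing $\Theta_i,\Theta_j$ by $\Theta$ in the noiseless term costs $O(n^{-1/2})$. Each of the two terms with one noise factor costs $O(\sqrt{\omega/n})$, by the bound just proved, the symmetry of $\Phi$ and the independence of batches. The term with two noise factors costs $O(\omega/n)$. ∎

Lemma 2 rests on a norm bound. Partition $\{2,\dots,K\}=L\sqcup L'$ with $2\in L$ and $|L|=\lfloor K/2\rfloor$. Index $Z$ by $(j,a,b)\in[m]\times[m]^L\times[m]^{L'}$, and define
$$\Delta=(Z_{(1)}^\top Z_{(1)})^{\top_{L'}}=\sum_{j,a,a',b,b'}Z_{jab}Z_{ja'b'}\,(e_a\otimes e_{b'})(e_{a'}\otimes e_b)^\top.$$
Let $\mathcal H$ be a tensor product of copies of $\mathbb R^m$, called registers. There is one register for mode $2$, and there are $\ell$ for each mode $k\ge3$. For $\mathbf i=(i_3,\dots,i_K)\in[\ell]^{K-2}$, let $\Delta_{\mathbf i}$ be $\Delta$ acting on the mode-$2$ register and on register $i_k$ of each mode $k\geq3$.

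**Lemma 7.** Let $Z$ be a centered Gaussian tensor with $r$-local covariance $\Sigma$. Suppose that $\ell^K\le r$ and $\ell\log m\lesssim r$. For any fixed contractions $N_{\mathbf i}$ on $\mathcal H$,
$$\mathbb E\Big\|\sum_{\mathbf i}\Delta_{\mathbf i}\otimes N_{\mathbf i}\Big\|\lesssim r^{K/2}\ell^{(K-2)/2}.$$

*Proof.* **Reduction to operators.** Write $Z=\Sigma^{1/2}\xi$ with $\xi$ standard. On polynomials in $\xi$, with the Gaussian inner product, put $c_\alpha=\sum_\beta(\Sigma^{1/2})_{\alpha\beta}\partial_\beta$ for $\alpha\in[m]^K$. Multiplication by $Z_\alpha$ is $c_\alpha+c_\alpha^*$. We have
$$c_\alpha c_\beta^*=\Sigma_{\alpha\beta}+c_\beta^*c_\alpha,\qquad\sum_\alpha\|c_\alpha f\|^2\le(\deg f)\|f\|^2,\tag{12}$$
where the inequality uses $\|\Sigma\|\le1$.

Let $G$ be the random matrix in the lemma, $n_0$ its size, and $q=\lceil\log n_0\rceil$. Viewing $G$ as an operator on vectors of polynomials,
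$$\mathbb E\operatorname{tr}(G^\top G)^q=\sum_j\langle e_j\otimes1,(G^*G)^q(e_j\otimes1)\rangle.$$
Only degrees up to $P=4q\lesssim r$ occur here, and $n_0^{1/(2q)}\le2$. So $\mathbb E\|G\|$ is at most twice the norm of the operator $G$ compressed to degrees at most $P$. All norms below are taken on these degrees.

**One operator.** For $I\subsetneq[K]$, define
$$\mathsf D_I=\sum_\alpha e_{\alpha_{I^c}}e_{\alpha_I}^\top\otimes c_\alpha.$$
It consumes registers for the modes in $I$ and creates registers for the other modes. By (12), $\|\mathsf D_\emptyset\|^2\le P$. Also by (12),
$$\mathsf D_I\mathsf D_I^*=\operatorname{tr}_I\Sigma+\mathsf D_\emptyset^*R\,\mathsf D_\emptyset,$$
where $R$ exchanges two sets of registers and identity factors are omitted. Therefore
$$\|\mathsf D_I\|^2\le r^{|I|}+P.\tag{13}$$

**Replicated operators.** Suppose that one mode of $I$ has a single register and each of its other modes has $\ell$. Let $\mathsf D_{I,\mathbf i}$ consume the registers selected by $\mathbf i\in[\ell]^{|I|-1}$. We claim that
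$$\sum_{\mathbf i}\|\mathsf D_{I,\mathbf i}f\|^2\lesssim r^{|I|}\|f\|^2.\tag{14}$$

Let $\mathbf i$ and $\mathbf i'$ differ exactly on the modes in $J$, so that $1\le|J|\le|I|-1$. Index the modes in $I\setminus J$, $J$ and $I^c$ by $u$, $v$ and $w$. Up to identity factors and a permutation of registers,
$$\mathsf D_{I,\mathbf i}\mathsf D_{I,\mathbf i'}^*=\sum_{u,v,v',w,w'}(e_{v'}\otimes e_w)(e_v\otimes e_{w'})^\top\otimes c_{uvw}c^*_{uv'w'}.$$
By (12), this equals $(\operatorname{tr}_{I\setminus J}\Sigma)^{\top_J}+\mathsf D_J^*R\,\mathsf D_J$, where $R$ exchanges the registers holding $w$ and $w'$. By locality and (13), its norm is at most
$$r^{|I|-|J|}+r^{|J|}+P\lesssim r^{|I|-1}.$$
The block matrix $[\mathsf D_{I,\mathbf i}\mathsf D_{I,\mathbf i'}^*]$ has at most $\ell^K\le r$ blocks in each row, and its diagonal blocks obey (13). Its norm is thus $O(r^{|I|})$, which proves (14).

**Five terms.** Split $G$ according to
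$$Z_{jab}Z_{ja'b'}=c_{jab}c_{ja'b'}+c^*_{jab}c^*_{ja'b'}+c^*_{jab}c_{ja'b'}+c^*_{ja'b'}c_{jab}+\Sigma_{jab,ja'b'}.$$

1. In the first term, $\mathsf D_L$ consumes $a'$ and creates $(j,b')$. Then $\mathsf D_{\{1\}\cup L'}$ consumes $(j,b)$ and creates $a$. Call the resulting operator $T_{\mathbf i}$. Apply (14) twice, with the single register in mode $2$ and mode $1$ respectively. This gives $\sum_{\mathbf i}\|T_{\mathbf i}f\|^2\lesssim r^K\|f\|^2$. By Cauchy–Schwarz, the contribution to $G$ has norm $O(r^{K/2}\ell^{(K-2)/2})$.
2. The second term is the adjoint of the first, with $N_{\mathbf i}^\top$ in place of $N_{\mathbf i}$.
3. The third term has the form $\mathsf D_L^*R\,\mathsf D_L$. Fix the registers selected in $L'$ and apply (14) on both sides. The total contribution is $O(r^{|L|}\ell^{|L'|})$.
4. The fourth term has the form $\mathsf D_{L'}^*R\,\mathsf D_{L'}$. By (13), it contributes $O(\ell^{K-2}r^{|L'|})$, and $|L'|\le(K-1)/2$.
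5. The last term is $(\operatorname{tr}_{\{1\}}\Sigma)^{\top_{L'}}$, and it contributes at most $\ell^{K-2}r$.

Since $|L|+|L'|=K-1$, $|L|\le K/2$ and $\ell^K\le r$, each contribution is $O(r^{K/2}\ell^{(K-2)/2})$. ∎

**Proof of Lemma 2.** (i) The set $\mathcal N_k$ is closed under products and transposes, so it suffices to bound the first supremum. Let $\Gamma_a,\Gamma_a'$ be the $m\times m$ slices of $Z,Z'$ in modes $(1,k)$. Then
$$\langle Z,(A\otimes A')Z'\rangle=\operatorname{vec}(A)^\top\Big(\sum_a\Gamma_a\otimes\Gamma'_a\Big)\operatorname{vec}(A').$$
The supremum is therefore at most $p\|\sum_a\Gamma_a\otimes\Gamma_a'\|$.

Condition on $Z'$ and use the operators above with $\Sigma=I$, which is $m$-local. The sum becomes $\operatorname{row}(\Gamma'_a)\,\mathsf D_{\{k\}}+\mathsf D_{\{1\}}^*\operatorname{col}(\Gamma'_a)$, where row and col denote the block row and block column. By (13) with $P\lesssim\log m$, its expected norm is
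$$O\big(\sqrt m\,(\|Z'_{(1)}\|+\|Z'_{(k)}\|)\big).$$
This estimate is due to Haagerup and Thorbjørnsen (1999). Each matricization has expected norm $O(m^{(K-1)/2})$, which proves (i).

(ii) Both suprema are convex in each of $Z$ and $Z'$. By Jensen's inequality, we may add independent Gaussians and assume $\operatorname{Cov}Z=\Sigma$.

We treat both suprema at once, writing the operator in question as $\widetilde{\mathbb E}[M_1\otimes\cdots\otimes M_K]$. For $\Phi$, take $M_k=A_k$. For $\Phi^\top\Phi'$, take the tensor product of the two admissible functionals and $M_k=A_k^\top A'_k$. The product functional is nonnegative on squares within the degree bounds for each group of variables, because its moment matrix is a tensor product of positive semidefinite matrices.

In both cases, (2) gives $\widetilde{\mathbb E}\|M_k\|_F^2\le p$ for $k\le2$. For $k\ge3$, the relations (3) give
$$\|A_k\|_F^2+t_k^2=r,\qquad\|A_k^\top A_k'\|_F^2+\|\bar A_k^\top A_k'\|_F^2+t_k'^2=r.$$
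Enlarge each mode to dimension $2m+1$. Append the slack terms to $M_k$ as diagonal blocks, and pad $M_1,M_2,Z,Z'$ with zeros. This preserves the form and the locality of $\Sigma$. Now $\|M_k\|_F^2=r$ modulo the relations, for every $k\ge3$.

Cauchy–Schwarz in mode $1$ gives
$$\Big(\widetilde{\mathbb E}\big\langle Z,(\textstyle\bigotimes_kM_k)Z'\big\rangle\Big)^2\le p\,\widetilde{\mathbb E}\big\|Z_{(1)}(M_2\otimes\cdots\otimes M_K)Z_{(1)}'^\top\big\|_F^2.$$
The squared norm is the quadratic form of $Z_{(1)}^\top Z_{(1)}\otimes Z_{(1)}'^\top Z'_{(1)}$ at $\bigotimes_{k\ge2}\operatorname{vec}M_k$. Exchanging the two occurrences of $M_k$ for each $k\in L'$ shows that it is also the quadratic form of $\Delta\otimes\Delta'$, where $\Delta'$ is built from $Z'$.

Put
$$\psi=\operatorname{vec}M_2\otimes\bigotimes_{k\ge3}(r^{-1/2}\operatorname{vec}M_k)^{\otimes\ell}\in\mathcal H\otimes\mathcal H.$$
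Then $\widetilde{\mathbb E}\|\psi\|^2\le p$. For every $\mathbf i$, the quadratic form equals $r^{K-2}\psi^\top(\Delta_{\mathbf i}\otimes\Delta'_{\mathbf i})\psi$ modulo the relations. Averaging over $\mathbf i$ bounds the square of either supremum by
$$p^2(r/\ell)^{K-2}\Big\|\sum_{\mathbf i}\Delta_{\mathbf i}\otimes\Delta'_{\mathbf i}\Big\|.$$

Apply Lemma 7 conditionally on $Z'$, with $N_{\mathbf i}=\Delta'_{\mathbf i}/\|\Delta'\|$. Then apply it with $\ell=1$ to get $\mathbb E\|\Delta'\|\lesssim r^{K/2}$. The last display has expectation $O(p^2r^{2K-2}\ell^{-(K-2)/2})$, and taking square roots proves (ii). ∎

### A.2 Proofs for the Lower Bounds

**Proof of Lemma 4.** Given the latent variable, write $z=z_0+\sqrt\rho\,\xi$ with $\xi$ an independent standard Gaussian vector. The Hermite expansion in $\xi$ and Jensen's inequality in $z_0$ give
$$\mathbb E[\|f\|^2\mid\text{latent}]\ge\sum_\alpha\frac{\rho^{|\alpha|}}{\alpha!}\big\|\mathbb E[\partial^\alpha f\mid\text{latent}]\big\|^2.$$
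Taking expectations and using Cauchy–Schwarz with $\mathbb E\rho^{-j}\le4^j$,
$$\mathbb E\|f\|^2\ge\sum_\alpha\frac{4^{-|\alpha|}}{\alpha!}\|\mathbb E\partial^\alpha f\|^2.$$

Write $\Xi=\sum_\alpha b_\alpha w^\alpha$. Comparing coefficients in $\mathbb E[xe^{\langle w,z\rangle}]=\Xi(w)\,\mathbb Ee^{\langle w,z\rangle}$ shows that
$$\mathbb E\langle x,f(z)\rangle=\sum_\alpha\langle b_\alpha,\mathbb E\partial^\alpha f(z)\rangle$$
for monomials, and hence for all polynomials. Cauchy–Schwarz gives the first claim. Expanding the square gives the second. ∎

**Proof of Lemma 5.** (i) **Moments.** Write $O_s=\bigotimes_kO_{ks}$. Integrating out $g$,
$$\mathbb Ee^{\langle\theta,x\rangle}=e^{\|\theta\|^2/2}F(\theta),\qquad F(\theta)=\mathbb E\exp\sum_{s<t}\langle O_s^\top\theta_s,O_t^\top\theta_t\rangle.$$
So $\Lambda_2=I$, and the higher cumulants are the derivatives of $\log F$ at zero.

Fix $v\ge2$ and a coloring $\mathbf s:[2v]\to[S]$, which selects a block of $\Lambda_{2v}$. All matchings below are perfect matchings of $[2v]$. Call a matching *pure* if each of its pairs has one color, and *mixed* if each of its pairs has two colors.

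For a matching $\sigma$, let $e_\sigma\in(\mathbb R^r)^{\otimes2v}$ be $r^{-v/2}$ times the indicator that matched indices agree. Let $\operatorname{cyc}(\sigma,\tau)$ be the number of cycles of $\sigma\cup\tau$, and put $\operatorname{dist}=v-\operatorname{cyc}$. Then $\langle e_\sigma,e_\tau\rangle=r^{-\operatorname{dist}(\sigma,\tau)}$.

By Brauer's description of orthogonal invariants (see Collins and Śniady, 2006), $\mathbb E\bigotimes_iO_{k,\mathbf s(i)}$ is the orthogonal projection $\Pi$ onto the span of the $e_\sigma$ with $\sigma$ pure. The corresponding block of the derivative of $F$ is therefore
$$\sum_{\pi\text{ mixed}}(r^{v/2}\,\Pi e_\pi)^{\otimes K}.\tag{15}$$

**Walks.** A walk is a finite sequence of pure matchings in which consecutive terms differ. Its length is the sum of the consecutive distances. The standard identity
$$\sum_\tau t^{\operatorname{dist}(\sigma,\tau)}=\prod_{i=0}^{v-1}(1+2it),$$
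where the sum is over all matchings, gives $\sum_{\tau\ne\sigma}(4v^2)^{-\operatorname{dist}(\sigma,\tau)}\le e^{1/4}-1<1/2$. Hence, even without the purity restriction,
$$\sum_{\text{walks from }\sigma}(4v^2)^{-\text{length}}\le2.\tag{16}$$

For $r\ge4v^2$, the Gram matrix of the $e_\sigma$ thus has norm at most $2$, and it can be inverted by a Neumann series. This gives
$$r^{v/2}\,\Pi e_\pi=\sum_{\text{walks }\sigma\to\tau}(-1)^{\text{steps}}\,r^{-\text{length}-\phi(\tau,\pi)}\,e_\sigma,\qquad\phi(\tau,\pi)=\frac v2-\operatorname{cyc}(\tau,\pi).$$
A pure matching and a mixed matching share no pair. So every cycle of $\tau\cup\pi$ has at least four points, and $\phi\ge0$.

A *diagram* consists of a mixed matching $\pi$ and a walk $\sigma_k\to\tau_k$ for each $k\in[K]$. Its *defect* $\delta\in\frac12\mathbb Z_{\ge0}$ is the sum of all the lengths and all the $\phi(\tau_k,\pi)$. It contributes $\pm r^{-\delta}\bigotimes_ke_{\sigma_k}$ to (15).

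**Connected diagrams.** Let $\mathcal P$ be a partition of $[2v]$. The tensor product of the derivatives of $F$ over the blocks of $\mathcal P$ is given by (15), with $\pi$ and the matchings defining $\Pi$ required to refine $\mathcal P$. The Neumann series for that smaller Gram matrix expresses it as the sum over the diagrams whose matchings all refine $\mathcal P$.

By Möbius inversion on the partition lattice, the cumulant is the sum over *connected* diagrams, meaning those whose matchings together connect $[2v]$. Since $\pi$ is mixed, the assertion about $S=2$ follows.

**Structure.** Call a point *good* if, for every $k$, it lies on a four-point cycle of $\tau_k\cup\pi$ whose points keep their partners throughout walk $k$. Call it *bad* otherwise.

A step of distance $j$ changes the partners of at most $4j$ points. The cycles of $\tau_k\cup\pi$ with more than four points contain at most $12\phi(\tau_k,\pi)$ points in total. So there are at most $16\delta$ bad points. At a good point $i$,
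$$\pi(\sigma_k(i))=\sigma_k(\pi(i))\quad\text{for all }k.\tag{17}$$

Let $\mathcal G$ be the graph $\sigma_1\cup\dots\cup\sigma_K$. By (17), $\pi$ maps a component of $\mathcal G$ without bad points onto a component. If the image also has no bad point, their union is closed under every matching of the diagram. In a connected diagram it is then all of $[2v]$. If this never happens, $\pi$ maps the components without bad points injectively to components with bad points. In either case,
$$\mathcal G\text{ has at most }2+32\delta\text{ components}.\tag{18}$$

**Two counts.** Let $b(\mathbf s,\boldsymbol\sigma)$ be the sum of $r^{-\delta}$ over the connected diagrams with coloring $\mathbf s$ and initial matchings $\boldsymbol\sigma=(\sigma_k)$.

First fix $\mathbf s$ and $\boldsymbol\sigma$. By (16), there are at most $2^K(4v^2)^\delta$ choices of walks with total length at most $\delta$. By (17), $\pi$ is determined by the bad set, its values at the $\mathcal G$-neighbors of bad points, and its value at one fixed point of each component. By (18), these data have at most $Cv^{2+C\delta}$ possibilities. Summing against $r^{-\delta}$ gives
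$$\max b\lesssim v^2.$$

Next count all colored connected diagrams of defect $\delta$.

- There are at most $(2v)^v$ choices of $\pi$.
- Each $\tau_k$ has at most $v^{C\delta}$ choices on its long cycles. The rest of $\tau_k$ groups the remaining edges of $\pi$ into pairs, with two ways to join each pair. This gives at most $(2v)^{v/2}$ further choices.
- By (16), the walks read backwards from the $\tau_k$ have at most $2^K(4v^2)^\delta$ choices.
- The coloring is constant on components of $\mathcal G$. By (18), it has at most $S^{2+32\delta}$ choices.

For $Sv\le r^c$ the sum over $\delta$ converges geometrically, so
$$\sum b\lesssim S^2(2v)^{v+Kv/2}.$$

Different colorings give different blocks of $\Lambda_{2v}$. Within a block, the Gram matrix of the vectors $\bigotimes_ke_{\sigma_k}$ has norm at most $2^K$. Hence
$$\|\Lambda_{2v}\|^2\le2^K(\max b)\sum b\lesssim S^2v^2(2v)^{v+Kv/2}.$$
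Dividing by $(2v-1)!$ proves (i).

(ii) Use one color and dimension $m'$. The moment tensor is $(\Pi u^{\otimes2v})^{\otimes K}$ for a fixed unit vector $u$, and $\langle e_\tau,u^{\otimes2v}\rangle=m'^{-v/2}$ for every $\tau$. The same Neumann expansion and Möbius inversion express the cumulant as a sum over connected tuples of walks. By (16), the coefficient of each $\bigotimes_ke_{\sigma_k}$ has absolute value at most $2^Km'^{-Kv/2}$. There are at most $(2v)^{Kv}$ such vectors, so $\|\Lambda_{2v}\|^2\lesssim(2v/m')^{Kv}$. Dividing by $(2v-1)!$ proves (ii). ∎

**Proof of Lemma 6.** Given $B$, the data are Gaussian with covariance at least $(2+\|B\|^2)^{-1}I$. Under the core prior,
$$\mathbb E\|B\|^{2j}=\prod_{i<j}(1+2i/\tilde r)\le2^j\quad\text{for }j\le D.$$
By Minkowski's inequality, the hypothesis of Lemma 4 holds in both cases.

Let $w=(\theta_i,t_i)_{i\le n}$ be dual to $(X_i,y_i)_{i\le n}$. Put $u=\sum_it_i\theta_i$ and $\tau=\sum_it_i^2$. Up to a factor that does not depend on $B$,
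$$\mathbb E[e^{\langle w,z\rangle}\mid B]=\exp\big(\langle B,u\rangle+\tau\|B\|^2/2\big).$$
If $\|B\|$ is constant, the second term in the exponent cancels from $\Xi$, and we put $\chi=1$. Under the core prior, that term multiplies the variance of $g$ by $\chi=(1-\tau/\tilde r)^{-1}$. In both cases,
$$\Xi=\sum_{v\ge1}\chi^v\,\Upsilon_v,\qquad\Upsilon_v=\frac{\beta^{2v-1}}{(2v-1)!}\,\Lambda_{2v}[u^{\otimes(2v-1)}].$$

The polynomial $\Upsilon_v$ has degree $2(2v-1)$. For complex Gaussian $w$, the vector $u$ is conditionally a complex Gaussian with variance $\sum_i|t_i|^2$. The $j$th moment of this variance is $n(n+1)\cdots(n+j-1)\le(n+D)^j$ for $j\le D$. So, whenever $\deg\Upsilon_v\le D$,
$$4^{\deg\Upsilon_v}\|\Upsilon_v\|_{\mathcal F}^2\le\lambda^{2v-1}h_v.$$
This settles the case $\chi=1$.

Otherwise expand $\chi^v=\sum_j\binom{v+j-1}{j}(\tau/\tilde r)^j$. The binomial coefficient is at most $v^j$. The polynomials $\tau^j\Upsilon_v$ are mutually orthogonal, since their bidegrees in $(\theta,t)$ differ.

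In the $\mathcal F$ inner product, multiplication by $t_i$ is adjoint to $\partial_{t_i}$. For $f$ homogeneous of degree $e\le D-2$ in $t$, this gives
$$\|\tau f\|_{\mathcal F}^2=\Big\|\sum_i\partial_{t_i}^2f\Big\|_{\mathcal F}^2+(2n+4e)\|f\|_{\mathcal F}^2\le nD^2\|f\|_{\mathcal F}^2.$$
The factor $\chi^v$ therefore increases the contribution of $\Upsilon_v$ to $\gamma$ by a factor of at most $\sum_j(16nD^4/\tilde r^2)^j\le2$. ∎
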